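# The Limits of Exact Solutions: P-Completeness of Gradient Descent in Two-Layer Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the exact solutions for two-layer linear neural networks extend beyond whitened inputs and balanced weights. Under these two assumptions, gradient flow has a classical closed form that can be evaluated in polylogarithmic parallel time. We show that neither assumption can be dropped unless NC = P. Predicting the loss after polynomially many steps of full-batch gradient descent, or the loss along gradient flow, is P-complete. This holds for a balanced initialization, an identity label matrix, and a diagonal input covariance within any inverse polynomial of the identity. For gradient flow it also holds with exactly whitened inputs and inverse-polynomial imbalance. The proof separates the gradient into signal and self-interaction terms. The signal term activates groups of hidden units at prescribed times, and the self-interaction term makes each group execute one instruction of a program. The same construction shows that predicting which interpolant gradient flow selects is P-hard.

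## 1 Introduction

Linear networks are central to deep learning theory because their nonconvex training dynamics can sometimes be solved exactly. Such solutions explain stage-wise learning (Saxe et al., 2014), the effect of prior knowledge (Braun et al., 2022), and the transition from lazy to rich training (Kunin et al., 2024; Dominé et al., 2025). They give the network at time $t$ directly, without running the optimizer.

For networks with many hidden units and outputs, the known solutions are of two kinds. The first requires initial weights aligned with the singular vectors of the data (Saxe et al., 2014). The second allows any orientation, but requires whitened inputs and layers that are balanced up to a multiple of the identity (Fukumizu, 1998; Tarmoun et al., 2021; Braun et al., 2022; Dominé et al., 2025). Whether a comparable solution exists for general covariance or general imbalance has remained open.

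In this paper, we give a negative answer, assuming NC ≠ P. Our starting point is an idea of Pang et al. (2026). To choose layer-wise learning rates over two steps, they split the gradient into a signal term and a self-interaction term, solve the signal-only dynamics, and bound the deviation from it. We apply this comparison to each group of hidden units separately, over a polynomially long horizon. This lets us decide when each group's self-interaction begins to matter. We prove the following:

- With nearly whitened inputs and balanced weights, predicting the loss is P-complete, both for gradient descent with a fixed learning rate and for gradient flow (Theorem 5.4).
- With exactly whitened inputs and nearly balanced weights, the same holds for gradient flow (Theorem 5.5).
- Approximating the prediction of the converged network on an input outside the training span is P-hard (Corollary 5.6).

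These are worst-case results. They show that the assumptions behind the classical solution mark a real boundary, which an inverse-polynomial perturbation already crosses.

## 2 Related Work

### 2.1 Exact and Approximate Dynamics of Linear Networks

Fukumizu (1998) reduces whitened, balanced gradient flow to a matrix Riccati equation, and Braun et al. (2022) develop this solution. Tarmoun et al. (2021) and Dominé et al. (2025) allow an imbalance proportional to the identity. Kunin et al. (2024) solve a model with one hidden neuron. Pang et al. (2026) compute the test loss of a surrogate for one and two steps under orthogonal initialization. Under weaker assumptions, convergence rates are available (Xu et al., 2025; Zhang and Peyré, 2026), but these do not determine the trajectory.

From small initialization, linear networks learn in stages separated by plateaus (Saxe et al., 2014; Gidel et al., 2019; Li et al., 2021; Jacot et al., 2021). We borrow this picture. Our initialization has many scales, so we prove the estimates we need directly.

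### 2.2 Complexity of Gradient Descent

The closest hardness result is that of Chatziafratis et al. (2019). They show that online gradient descent, for example on a soft-margin SVM, can simulate polynomial-space computation over exponentially many steps. Their program is an ordered list of examples. Fearnley et al. (2021) characterize the complexity of finding stationary points of general smooth functions given by circuits. Vavasis (1989) shows that Gaussian elimination with pivoting is P-complete, although linear systems can be solved in parallel.

Our result has the form of Vavasis's: the optimization problem is trivial, but the behavior of the standard algorithm is hard to predict. Every step uses the same batch and learning rate, and the data depend only on the size of the simulated circuit. We know of no earlier hardness result for full-batch training of fully connected linear networks.

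## 3 Preliminaries and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a vector or matrix $\xi$, let $\iota\xi=\binom{\xi}{\xi}$. NC is the class of problems solvable in polylogarithmic time on polynomially many processors. Evaluating a circuit of NAND gates on a given input is P-complete under logspace reductions (Ladner, 1975; Greenlaw et al., 1995).

**Two-layer NNs.** The network is $f(x)=x^\top W_1W_2$. For an input matrix $X$ and a label matrix $Y$, the loss is
$$\mathcal L=\tfrac12\|XW_1W_2-Y\|_F^2 .$$
The inputs are *whitened* if $X^\top X=I$. The *imbalance* $\Delta=W_1^\top W_1-W_2W_2^\top$ is conserved by gradient flow, and the weights are *balanced* if $\Delta=0$.

**Training procedure.** Put $U=W_1$, $V=W_2^\top$ and $\Theta=\binom UV$, so each column of $\Theta$ is a hidden unit. Gradient descent with learning rate $\eta$ is
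$$\Theta(t+\eta)=\Theta(t)-\eta\nabla\mathcal L(\Theta(t)),\qquad t=0,\eta,2\eta,\dots$$
We interpolate linearly between steps. The value $\eta=0$ denotes gradient flow.

**Definition 3.1 (Loss Prediction).** The input consists of rational matrices $X,Y,\Theta(0)$ with $\|X\|,\|Y\|\le2$, an integer $T$ in unary, and either $\eta=0$ or $\eta=1/k$ with $k$ in unary. We are promised that $\|\Theta(t)\|\le2$ on $[0,T]$, and that $\mathcal L(\Theta(T))\le1/100$ or $\mathcal L(\Theta(T))\ge2/5$. The task is to decide which holds.

## 4 Overview of Main Results: Computing During Plateaus

**Gradient decomposition.** Following Pang et al. (2026), write $-\nabla\mathcal L=H(\Theta)\Theta$ with $H=A-B(\Theta)$, where
$$A=\begin{pmatrix}0&X^\top Y\\Y^\top X&0\end{pmatrix},\qquad B(\Theta)=\begin{pmatrix}0&X^\top XUV^\top\\VU^\top X^\top X&0\end{pmatrix}.$$
The signal term $A$ is constant. The self-interaction term $B$ is quadratic in the weights.

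**The signal term sets a schedule.** We take $Y=I$ and $X=I+\gamma D$, where $D$ is diagonal with entries in $\{0,1\}$. Under the signal alone, *slow* coordinates grow at rate $1$ and *fast* coordinates at rate $1+\gamma$. The initial scale of a group of hidden units therefore fixes when it reaches unit size.

**The self-interaction term executes an instruction.** After a group saturates, $XW_1W_2$ is close to an orthogonal projector $\Pi$. All projectors of a given rank have the same loss, and $\Pi$ barely moves during the following plateau. Meanwhile, the next group evolves under the compression $(I-\Pi)D(I-\Pi)$. This compression moves a small amount of weight from slow to fast coordinates. The amount is quadratic in the weights of the preceding group, and the rate difference $\gamma$ amplifies it to full size.

**Key takeaway.** Each plateau applies one quadratic map of our choosing to a stored vector. Polynomially many plateaus evaluate a circuit.

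## 5 Main Results

### 5.1 The Solvable Case

We first record what the classical solution implies for complexity.

**Proposition 5.1** (formula due to Fukumizu, 1998). *If $\eta=0$, $X^\top X=I$ and $\Delta=0$, then, with $\Theta_0=\Theta(0)$,*
$$\Theta(t)\Theta(t)^\top=e^{tA}\Theta_0\Big(I+\Theta_0^\top\int_0^te^{2sA}ds\;\Theta_0\Big)^{-1}\Theta_0^\top e^{tA}.$$
*Loss Prediction restricted to these instances is in NC. The unrestricted problem is in P.*

### 5.2 Simulation of Quadratic Programs

The network will execute maps on $\mathbb R^n$ of the form
$$F_\ell(z)=b_{\ell+1}+P_\ell z+q_\ell\|z\|^2 .$$
Such maps can evaluate circuits even when each step has a small error.

**Lemma 5.2.** *Given a NAND circuit with fixed inputs, one can compute in logspace an integer $n$, a vector $b_1$ and maps $F_1,\dots,F_n$ as above. Their coefficients have norm at most $n^3$ and dyadic entries of $O(\log n)$ bits. Put $K=n+1$. Every sequence of length at most $K$ with*
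$$z_1=b_1,\qquad\|z_{\ell+1}-F_\ell(z_\ell)\|\le n^{-6}\tag{1}$$
*satisfies $\|z_\ell\|\le n^3$. At full length, $\|z_K\|\le1$ if the circuit outputs $0$, and $\|z_K\|\ge n^2/2$ if it outputs $1$.*

Proposition 5.1 and Lemma 5.2 are proved in Appendix B.

**Parameters.** Fix a large integer $c_1$ and an integer $c_2\ge30$. By padding, assume that $n$ is large in terms of both. Set
$$\varepsilon=2^{-c_1\lceil\log_2n\rceil},\qquad\rho=\varepsilon^6,\qquad\gamma=\rho^{c_2}/2,$$
$$\tau=\ln\varepsilon^{-2},\qquad w=\ln\rho^{-1},\qquad\Lambda=\tau/\gamma,\qquad t_\ell=\ell\Lambda,\qquad s_\ell=t_\ell-w.$$

**Dataset.** Let $d=K(n+1)$. Divide the $d$ coordinates into $K$ *levels*, each consisting of $n$ slow coordinates followed by one fast coordinate. Let $D$ project onto the fast coordinates, and take $X=I+\gamma D$ and $Y=I$. We also write $D$ for its restriction to any set of levels. Let $E_\ell\in\mathbb R^{d\times(n+1)}$ embed level $\ell$, and let $I_{<\ell}$ project onto the earlier levels.

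**Initialization.** Divide the $d$ hidden units into $K$ *groups* of size $n+1$. Subscripts on $\Theta,U,V$ select groups of columns. Define
$$M(z)=\begin{pmatrix}I&0\\z^\top&1\end{pmatrix},\qquad C_\ell=\begin{pmatrix}P_\ell&-q_\ell\\0&1\end{pmatrix},\qquad N_\ell=E_\ell M(b_\ell)+\varepsilon E_{\ell+1}C_\ell,$$
omitting the last term when $\ell=K$. Initialize
$$U_\ell(0)=V_\ell(0)=e^{-t_\ell X}N_\ell .\tag{2}$$
Under the signal-only flow, group $\ell$ would equal $\iota N_\ell$ at time $t_\ell$. The next lemma shows that self-interaction replaces $b_\ell$ by the state of the program.

**Lemma 5.3.** *Let $0\le\eta\le\gamma^4$. There are $z_1,\dots,z_K$ satisfying (1) such that, for each $\ell$, we have $\|\Theta\|\le2$ and $\|H\|\le3/2$ on $[0,s_\ell]$, and at time $s_\ell$:*

1. $\|V_{<\ell}V_{<\ell}^\top-I_{<\ell}\|\le\varepsilon^{1/2}$;
2. $\|V_\ell/\rho-E_\ell M(z_\ell)\|\le\varepsilon^{1/2}$;
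3. $\|E_{\ell+1}^\top V_\ell/\rho-\varepsilon C_\ell\|\le\varepsilon^{3/2}$ *if $\ell<K$.*

The proof is in Appendix C.

### 5.3 Hardness of Predicting the Loss

#### 5.3.1 Nearly Whitened Inputs

**Theorem 5.4.** *Fix $a>0$. Loss Prediction is P-complete under logspace reductions, even when all matrices $X,Y,W_1,W_2$ are $d\times d$ and:*

- *$X$ is diagonal with two distinct diagonal entries, $\|X-I\|\le d^{-a}$, and $Y=I$;*
- *$W_2(0)=W_1(0)^\top$ is invertible, with norm at most $d^{-a}$.*

*This holds separately for gradient flow and for gradient descent.*

If the circuit outputs $0$, then $M(z_K)$ is well conditioned and training is essentially finished by time $T$. If it outputs $1$, then $M(z_K)$ has a small singular value, and one direction has yet to be learned.

**Test loss.** The teacher in these instances is $X^{-1}$. On standard Gaussian inputs the test loss is $\frac12\|W_1W_2-X^{-1}\|_F^2$. This is within a factor $(1+\gamma)^2$ of $\mathcal L$, so it is equally hard to predict.

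#### 5.3.2 Nearly Balanced Weights

**Theorem 5.5.** *Fix $a>0$. Loss Prediction for gradient flow is P-complete under logspace reductions, even when $X=I_{2d}$, $Y=\binom{I_d}{0}$, the hidden width is $d$, and $\Delta$ is diagonal with two distinct diagonal entries and $\|\Delta\|\le d^{-a}$.*

**Comparison with the nearly whitened case.** Here the imbalance supplies the two growth rates, and hidden units exchange roles with data coordinates. The same program is executed.

#### 5.3.3 Implicit Bias

**Corollary 5.6.** *In the instances of Theorem 5.4, append a zero column to $X$ and the row $e_d^\top$ to $W_1(0)$. Gradient flow converges to a network with zero loss. It is P-hard to distinguish whether the last output of this network on the input $e_{d+1}$ is at least $0.8$ or at most $0.1$.*

These three statements are proved in Appendix D.

## 6 Discussion

**Which solutions are excluded.** A fixed expression built from matrix products, inverses, and exponentials of polynomially bounded matrices can be evaluated in NC whenever polynomial precision suffices. Unless NC = P, no such expression approximates the loss in Theorem 5.4 or 5.5, even to additive error $0.1$. An inverse-polynomial perturbation can have this effect because the horizon is much longer than $1/\gamma$.

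**Layer-wise learning rates.** The substitution $(W_1,W_2)\mapsto(cW_1,W_2/c)$ turns a trajectory with learning rate $\eta$ into one with rates $(c^2\eta,\eta/c^2)$ and the same losses. Unequal constant rates therefore do not remove the hardness.

**Parallel training.** Test-time training uses small networks as memories, including products of two matrices (Tang et al., 2026), and recent work aims to parallelize deep memories over time (Loo et al., 2026). Theorem 5.4 gives a worst-case obstruction when the memory has polynomial size, even if it receives the same batch at every step.

## 7 Conclusion

Gradient flow on a two-layer linear network can be predicted in NC when the inputs are whitened and the layers are balanced. Relaxing either condition by an inverse polynomial makes prediction P-complete. Unless NC = P, extensions of the Riccati solution must place further restrictions on the initialization, the data, or the horizon.

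# Appendix

## A Limitations

The circuit is encoded in an initialization with exponentially separated scales, although every entry has polynomial bit length. Nothing is claimed for random initialization. The learning rate in Theorem 5.4 is inverse polynomial, and Theorem 5.5 and Corollary 5.6 concern only gradient flow. The results do not exclude formulas whose evaluation is itself P-hard. The polynomial exponents are large, and we report no experiments.

## B Upper Bounds and Quadratic Programs

**Proof of Proposition 5.1.** Balance gives $U^\top U=V^\top V=\frac12\Theta^\top\Theta$, so $\dot\Theta=A\Theta-\frac12\Theta\Theta^\top\Theta$. Hence $Q=\Theta\Theta^\top$ solves $\dot Q=AQ+QA-Q^2$, and differentiation verifies the formula.

All matrices in the formula have norm $e^{O(T)}$, and the inverted matrix is at least $I$. It therefore suffices to truncate the Taylor series after polynomially many terms. Iterated products and inverses of rational matrices are computable in NC (Cook, 1985).

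For general instances, the vector field has Lipschitz constant $O(1)$ on $\|\Theta\|\le3$, so rounding errors grow by at most $e^{O(T)}$. If $\eta>0$, we simulate with polynomially many bits. If $\eta=0$, the solution is analytic and bounded in a complex disc of constant radius around each time. Then $O(T)$ Taylor steps of polynomial order suffice. ∎

**Proof of Lemma 5.2.** We first convert the circuit into $n$ instructions $y_j=(\alpha_j+\beta_j^\top y)^2$, each reading at most two earlier registers. Inputs and padding use $\beta_j=0$ and $\alpha_j\in\{0,1\}$. A NAND gate with inputs $u,v$ uses four registers:
$$r_1=(u+v-\tfrac12)^2,\quad r_2=(\tfrac98-\tfrac{r_1}2)^2,\quad r_3=(1-r_2)^2,\quad r_4=(1-r_3)^2.$$
On Boolean inputs, $r_2=r_4=\mathrm{NAND}(u,v)$. Place the circuit's output in $y_n$.

Suppose that each register, whenever read, differs by at most $\delta$ from the square its instruction prescribed. If $u,v$ are within $e$ of their Boolean values, then $r_1,r_2$ have error $O(e+\delta)$. One of the last two instructions squares a number whose correct value is $0$. Thus $r_4$ has error at most $c((e+\delta)^2+\delta)$ for an absolute $c\ge1$. For small $\delta$, induction over the gates bounds every gate's output error by $2c\delta$.

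Let $\theta\in(n^{-2}/2,n^{-2}]$ be a power of two, and put $b_1=\alpha_1e_1$. The map $F_\ell$ reads $y_j=e_j^\top z/\theta$ for $j<\ell$ and sets $y_\ell=\|z\|^2$. For $\ell<n$ it returns
$$\theta\sum_{j\le\ell}y_je_j+(\alpha_{\ell+1}+\beta_{\ell+1}^\top y)e_{\ell+1}.$$
The map $F_n$ returns $n^2y_ne_1$. These maps have the required form.

Along a sequence satisfying (1), each copy changes a register by at most $2n^{-4}$. While the registers are bounded by $3$, we also have $\|z_\ell\|^2=(\alpha_\ell+\beta_\ell^\top y)^2+O(n\theta^2)$. So $\delta=O(n^{-3})$, the registers remain bounded by $3$, and $\|z_K\|$ equals $n^2$ times the output, up to $O(1/n)$. ∎

## C Analysis of the Training Dynamics

Constants in $O(\cdot)$ are absolute. The notation $O^*(\cdot)$ hides a factor $n^c$, where $c$ is absolute and independent of $c_1,c_2$ and $\ell$. Since $\tau,w\le n$, it absorbs these factors and conversions between matrix norms. We choose $c_1$ after these exponents. All times are at most $t_K+w$, so $\eta t$ and $\eta\Lambda^2$ are at most $\gamma$.

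### C.1 Norm Analysis

Call the trajectory *regular* on an interval if $\|\Theta\|\le2$ and $\|H\|\le3/2$ there. At time $s$ into a gradient step whose initial matrix is $H_0$, we have $\dot\Theta=H_0(I+sH_0)^{-1}\Theta$. Thus, on a regular interval,
$$\dot\Theta=\widetilde H(t)\Theta,\qquad\widetilde H(t)=H(\Theta(t))+O(\eta),\tag{3}$$
where
$$H=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad R=X(I-XUV^\top).$$

**Lemma C.1.** *If the trajectory is regular on $[0,t]$, then $U(t)-V(t)=O(\gamma)$.*

*Proof.* By (3), $\Delta=U^\top U-V^\top V$ has derivative $O(\eta)$, so $\Delta=O(\gamma)$. Also,
$$\tfrac{d}{dt}(U-V)=-(U-V)(I+V^\top V)+V\Delta+O(\gamma).$$
The homogeneous equation contracts at rate at least one, and $U(0)=V(0)$. ∎

The next lemma is the comparison with the signal-only trajectory.

**Lemma C.2.** *Let $r_m=t_{\max(m-1,1)}$. Suppose that $t\le r_m$ and the trajectory is regular on $[0,t]$. Then the rows of $U(t),V(t)$ at levels $m$ and higher have norm $O^*(e^{t-r_m})$, and*
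$$\Theta_m(t)=\iota e^{(t-t_m)X}N_m+e^{t-t_m}O^*(e^{t-r_m}+\gamma).$$

*Proof.* Let $\sigma=X_{ii}$. The pair formed by the $i$th rows of $U$ and $V$ evolves under the symmetric matrix
$$\begin{pmatrix}-\sigma^2V^\top V&\sigma I\\\sigma I&-U^\top X^2U\end{pmatrix}.$$
Its eigenvalues lie in $[-O(1),\sigma]$. The pair's norm therefore grows by at most $e^{\sigma t}$, also in discrete time. At levels $m$ and higher, its initial norm is $O^*(e^{-\sigma r_m})$ by (2). Since $\sigma\ge1$ and $t\le r_m$, the first claim follows.

Let $\widetilde\Theta_m$ start at $\Theta_m(0)$ and evolve with $A$ in place of $H$. Its entries are those of $\iota e^{(t-t_m)X}N_m$, multiplied by factors $1+O(\eta t)$. It is supported on levels $m,m+1$, and its norm is $O^*(e^{t-t_m})$.

The products $V^\top\widetilde V_m$ and $U^\top X^2\widetilde U_m$ involve only rows at those levels. Hence
$$B(\Theta(s))\widetilde\Theta_m(s)=O^*(e^{2s-r_m-t_m}).$$
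The difference $\Theta_m-\widetilde\Theta_m$ evolves under $H$ with forcing $-B\widetilde\Theta_m$. Variation of constants, or its discrete version, bounds it by
$$O^*\Big(\int_0^te^{3(t-s)/2}e^{2s-r_m-t_m}ds\Big)=O^*(e^{2t-r_m-t_m}).\qquad∎$$

### C.2 Proof of Lemma 5.3

Lemma C.2 with $m=1$ gives $\Theta=O^*(\rho)$ on any regular initial part of $[0,s_1]$. By continuity the whole interval is regular. The lemma also gives $V_1(s_1)/\rho=N_1+O^*(\rho)$, which proves the case $\ell=1$.

Assume the statement through index $\ell$. By Lemma 5.2, $M(z_\ell)$ and its inverse are $O^*(1)$. Steps 1 and 2 below also apply when $\ell=K$, with all references to later levels omitted.

**Step 1: The subspace to be learned.** Let $S_0$ be $V_{\le\ell}(s_\ell)$ with its rows at levels $\ell+2$ and higher set to zero. By Lemma C.2, the deleted rows and $\Theta_{>\ell}(s_\ell)$ are both $O^*(e^{-\Lambda-w})$.

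By items 1 and 2, the rows of $S_0$ at levels at most $\ell$ form the square matrix
$$\big(I+O^*(\varepsilon^{1/2})\big)\operatorname{diag}\big(Q_0,\rho M(z_\ell)\big),\tag{4}$$
where $Q_0$ is orthogonal. By Lemma C.2 and item 3, its rows at level $\ell+1$ are
$$\big[\,O^*(\rho),\ \ \rho(\varepsilon C_\ell+O(\varepsilon^{3/2}))\,\big].$$
The column space of $S_0$ is therefore the graph of a map $\Gamma$ from levels at most $\ell$ to level $\ell+1$, with
$$\Gamma=\varepsilon C_\ell M(z_\ell)^{-1}E_\ell^\top+O^*(\varepsilon^{3/2}).\tag{5}$$
Let $\Pi$ be the orthogonal projector onto this space. The singular values of $S_0$ lie between $\rho/O^*(1)$ and $1.01$.

**Step 2: The transition.** The equation $\dot S=(I-SS^\top)S$ with initial value $S_0$ has solution
$$S(s)=\Phi(s)S_0,\qquad\Phi(s)=e^s\big(I+(e^{2s}-1)S_0S_0^\top\big)^{-1/2}.\tag{6}$$
Here $\dot\Phi=(I-SS^\top)\Phi$ and $\|S(s)\|\le1.01$.

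Consider $0\le s\le2w$, for as long as the trajectory stays regular. The later groups grow by at most $e^{4w}$, so their norm remains below $\gamma$. By (3) and Lemma C.1, $V_{\le\ell}$ solves the equation for $S$ with additive error $O(\gamma)$. That vector field is $13$-Lipschitz on $\|S\|\le2$. Gronwall's inequality gives
$$\Theta_{\le\ell}(s_\ell+s)=\iota S(s)+O(\gamma\rho^{-26})=\iota S(s)+O(\rho^2).\tag{7}$$
Consequently,
$$\widetilde H=\begin{pmatrix}0&I-SS^\top\\I-SS^\top&0\end{pmatrix}+O(\rho^2).$$
The displayed block matrix has norm at most one. Regularity thus persists until $t'=t_\ell+w$.

The singular value bounds from Step 1 give $e^{-2w}\Phi(2w)=I-\Pi+O^*(\rho)$. They also give $S(2w)=Q_1+O^*(\rho^2)$, where $Q_1$ is the polar factor of $S_0$ and $Q_1Q_1^\top=\Pi$.

Put $\xi=e^{-\tau D}N_{\ell+1}$. Lemma C.2 gives $\Theta_{\ell+1}(s_\ell)=e^{-\Lambda-w}(\iota\xi+O^*(\rho))$. Over the transition, the propagators of $\widetilde H$ and of the displayed block matrix differ by $O(w\rho^2)e^{2w}$. Hence
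$$\Theta_{\le\ell}(t')=\iota Q_1+O^*(\rho),\qquad\Theta_{>\ell}(t')=O^*(e^{w-\Lambda}),$$
$$\Theta_{\ell+1}(t')=e^{w-\Lambda}\big(\iota(I-\Pi)\xi+O^*(\rho)\big).\tag{8}$$

**Step 3: The plateau.** On $[t',s_{\ell+1}]$, assume provisionally that
$$\|\Theta_{\le\ell}-\iota Q_1\|\le\tfrac1{100},\qquad\|\Theta_{>\ell}\|\le\varepsilon^{-3}e^{t-t_{\ell+1}}.\tag{9}$$
These bounds imply regularity. They also give $\|\Theta_{>\ell}\|^2\le\rho e^{2(t-s_{\ell+1})}$. Treating the active groups as a narrower network, we obtain
$$\dot\Theta_{\le\ell}=-\nabla\mathcal L(\Theta_{\le\ell})+O^*(\rho e^{2(t-s_{\ell+1})}+\eta).$$

Let $\Pi_t$ project onto the columns of $V_{\le\ell}(t)$, and define
$$G=XU_{\le\ell}V_{\le\ell}^\top-\Pi_t,\qquad h(t)=\|G\|_F.$$
Since $G=G\Pi_t$, we have $\mathcal L(\Theta_{\le\ell})=\frac12(d-\ell(n+1))+\frac12h^2$.

The $U$-gradient is $XGV_{\le\ell}$, whose Frobenius norm lies between $h/2$ and $O(h)$. The $V$-gradient is $(G^\top-(I-\Pi_t))XU_{\le\ell}$. It is $O(h)$, because $(I-\Pi_t)XU_{\le\ell}V_{\le\ell}^\top=(I-\Pi_t)G$ and $V_{\le\ell}$ is well conditioned. In the sense of upper derivatives,
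$$\dot h\le-h/4+O^*(\rho e^{2(t-s_{\ell+1})}+\eta),\qquad h(t')=O^*(\rho).$$
Thus $h$ and $\dot\Theta_{\le\ell}$ are both $O^*(g+\eta)$, where
$$g(t)=\rho\exp\big(-\tfrac14\min(t-t',\,s_{\ell+1}-t)\big).$$

The active groups therefore move by $O^*(\rho)$ in total. Also, $R=X(I-\Pi_t)+O^*(g+\eta)$, so $\|\widetilde H\|\le1+\gamma+O^*(g+\eta)$. Since $e^{\gamma\Lambda}=\varepsilon^{-2}$, this gives $\Theta_{>\ell}=O^*(\varepsilon^{-2}e^{t-t_{\ell+1}})$. Both bounds in (9) improve strictly, so they hold throughout. Item 1 at index $\ell+1$ follows from $\Pi=I_{<\ell+1}+O^*(\varepsilon)$.

Let $\Pi_*$ be $\Pi_t$ at the midpoint of the interval. Let $H_*$ be the symmetric block matrix associated with $R_*=X(I-\Pi_*)$. Integrating the speed from $t$ to the midpoint gives $\widetilde H(t)-H_*=O^*(g(t)+\eta\Lambda)$. Therefore
$$\int_{t'}^{s_{\ell+1}}\|\widetilde H-H_*\|\,dt=O^*(\rho),\qquad\Pi_*=\Pi+O^*(\rho).\tag{10}$$

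Let $v\in\ker\Pi_*$ be a unit eigenvector of $(I-\Pi_*)D(I-\Pi_*)$, with eigenvalue $\mu\in[0,1]$. Since $D^2=D$, it is a right singular vector of $R_*$ with singular value
$$\sigma=\sqrt{1+(2\gamma+\gamma^2)\mu}=1+\gamma\mu+O(\gamma^2).$$
The corresponding eigenvector of $H_*$ is $\binom{Xv/\sigma}{v}=\iota v+O(\gamma)$. As $\|H_*\|\le1+\gamma$, for $0\le s\le\Lambda$ we get
$$e^{sH_*}\iota v=e^{(1+\gamma\mu)s}\iota v+O^*(\gamma)e^{(1+\gamma)s}.\tag{11}$$

Combine (8), (10) and (11) over the duration $\Lambda-2w$. Replacing $\Pi_*$ by $\Pi$, and $\gamma(\Lambda-2w)$ by $\tau$, changes the resulting compressed exponential by $O^*(\rho)e^\tau$. We conclude that
$$V_{\ell+1}(s_{\ell+1})/\rho=e^{\tau(I-\Pi)D(I-\Pi)}(I-\Pi)\xi+O^*(\varepsilon^4).\tag{12}$$

**Step 4: The instruction.** We evaluate the main term of (12). The projector $\Pi$ vanishes on levels $\ell+2$ and higher. The rows at level $\ell+2$ are therefore exactly $\varepsilon C_{\ell+1}$, which proves item 3. Higher rows are zero.

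Put $\Omega=\Gamma\Gamma^\top=O^*(\varepsilon^2)$. Within levels at most $\ell+1$, an orthonormal basis of $\ker\Pi$ is
$$J=\binom{-\Gamma^\top}{I}(I+\Omega)^{-1/2}.$$
We have $J^\top DJ=D+\Xi$, where
$$\Xi=\Gamma D\Gamma^\top-\tfrac12(\Omega D+D\Omega)+O^*(\varepsilon^4).$$
The rows at level $\ell+1$ equal $\Psi e^{-\tau D}M(b_{\ell+1})$, with
$$\Psi=(I+\Omega)^{-1/2}e^{\tau(D+\Xi)}(I+\Omega)^{-1/2}.$$
The rows at earlier levels are $-\Gamma^\top$ times these rows.

Both $D$ and $D+\Xi$ lie between $0$ and $I$. Applying variation of constants twice gives
$$\Psi=e^{\tau D}+\int_0^\tau e^{(\tau-s)D}\Xi e^{sD}ds-\tfrac12\big(\Omega e^{\tau D}+e^{\tau D}\Omega\big)+O^*(\varepsilon^4e^\tau).$$
Use subscripts $\mathrm s$ and $\mathrm f$ for slow and fast coordinates. Since $e^\tau=\varepsilon^{-2}$,
$$\Psi_{\mathrm{ss}}=I+O^*(\varepsilon^2),\qquad\Psi_{\mathrm{ff}}=\varepsilon^{-2}\big(1+O^*(\varepsilon^2)\big),$$
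and
$$\begin{aligned}\Psi_{\mathrm{fs}}&=(e^\tau-1)\Xi_{\mathrm{fs}}-\tfrac12(e^\tau+1)\Omega_{\mathrm{fs}}+O^*(\varepsilon^2)\\&=-\varepsilon^{-2}\big[\Gamma(I-D)\Gamma^\top\big]_{\mathrm{fs}}+O^*(\varepsilon^2).\end{aligned}$$
The slow columns of $C_\ell M(z_\ell)^{-1}$ form the matrix $\binom{P_\ell+q_\ell z_\ell^\top}{-z_\ell^\top}$. Substituting (5) yields
$$\Psi_{\mathrm{fs}}^\top=P_\ell z_\ell+q_\ell\|z_\ell\|^2+O^*(\varepsilon^{1/2}).$$

Define $z_{\ell+1}=b_{\ell+1}+\Psi_{\mathrm{fs}}^\top$. This satisfies (1) when $c_1$ is large. Since $\Psi$ is symmetric and $\Psi_{\mathrm{fs}}=O^*(1)$,
$$\Psi e^{-\tau D}M(b_{\ell+1})=\Psi\begin{pmatrix}I&0\\\varepsilon^2b_{\ell+1}^\top&\varepsilon^2\end{pmatrix}=M(z_{\ell+1})+O^*(\varepsilon^2).$$
All other rows of (12) are $O^*(\varepsilon)$. This proves item 2 and completes the induction. ∎

## D Proofs of the Hardness Results

### D.1 Proof of Theorem 5.4

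Use the construction of Section 5.2, with $\eta=0$ or $\eta=\gamma^4$. Choose $c_2$ so that $2\gamma\le d^{-a}$, and choose an integer $T\in[t_K+\ln n,\ t_K+\ln n+2]$.

Both $e^\Lambda$ and $e^{\gamma\Lambda}$ are powers of two with polynomially bounded exponents. Hence (2) has dyadic entries of polynomial length, and the instance is computable in logspace. Its initial matrix is exponentially small and block triangular with invertible diagonal blocks. Step 2 at $\ell=K$ gives regularity until $t_K+w\ge T$.

By (7), the loss is $\frac12\|I-SS^\top\|_F^2+O^*(\rho^2)$, with $S$ evaluated at $T-s_K$. By (4), the singular values of $S_0$ are those of $\operatorname{diag}(I,\rho M(z_K))$, up to factors $1+O^*(\varepsilon^{1/2})$. Formula (6) now gives
$$\mathcal L(\Theta(T))=\frac12\sum_{i=1}^{n+1}\big(1+e^{2(T-t_K)}\mu_i^2\big)^{-2}+O^*(\varepsilon^{1/2}),$$
where the $\mu_i$ are the singular values of $M(z_K)$. Note that $n\le e^{T-t_K}\le8n$.

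If the circuit outputs $0$, then every $\mu_i\ge1/2$, and the loss is $o(1)$. If it outputs $1$, then $\min_i\mu_i\le1/\|z_K\|\le2/n^2$, and the loss is at least $1/2-o(1)$. This proves hardness. Membership in P is part of Proposition 5.1. ∎

### D.2 Proof of Theorem 5.5

In this subsection only, write $W_1^\top=[U,Z]$ and $W_2=V$, with $d\times d$ blocks, and let $\Theta=\binom UV$. The loss is
$$\tfrac12\|U^\top V-I\|_F^2+\tfrac12\|Z^\top V\|_F^2 .$$
Let $\Sigma=(1-\gamma)I+\gamma D$, and initialize
$$U_\ell(0)=V_\ell(0)=e^{-t_\ell\Sigma}N_\ell,\qquad Z(0)=\sqrt{2\gamma}\,(I-D).$$
These entries are dyadic, and $\Delta=2\gamma(I-D)$. Since $\dot Z=-VV^\top Z$, we always have $\|Z\|\le\sqrt{2\gamma}$. Conservation of $\Delta$ gives $\dot\Theta=H\Theta$, where now
$$H=\begin{pmatrix}0&I\\I&-\Delta\end{pmatrix}-\begin{pmatrix}VV^\top&0\\0&VV^\top\end{pmatrix}\preceq I.$$
The two terms play the roles of $A$ and $B$. Growth estimates need only the largest eigenvalue of $H$, so regularity now means $\|\Theta\|\le2$. We check each part of Appendix C.

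**Lemma C.1.** It follows from $\frac d{dt}(U-V)=-(I+VV^\top)(U-V)+\Delta V$.

**Lemma C.2.** Let $u,v$ be the $i$th rows of $U,V$. Put $p=vV^\top$, $q=u-v$ and $\nu^2=\|u\|^2+\|v\|^2$. Then
$$\tfrac12\tfrac d{dt}\nu^2=\nu^2-\|q\|^2-\Delta_{ii}\|v\|^2-\|p\|^2-\langle p,uU^\top\rangle.$$
We have $uU^\top=p+qV^\top+O(\gamma\nu)$ and $\|v\|^2=\nu^2/2+O(\nu\|q\|)$. The right side is therefore at most
$$\Sigma_{ii}\nu^2-\|q\|^2-2\|p\|^2+2\|p\|\|q\|+O(\gamma\nu)(\|p\|+\|q\|).$$
The quadratic form in $\|p\|,\|q\|$ is negative definite, so this is at most $(\Sigma_{ii}+O(\gamma^2))\nu^2$. As $\gamma^2t=O^*(\gamma)$, the row estimate holds with $e^{(1-\gamma)(t-r_m)}$ in place of $e^{t-r_m}$.

On coordinate $i$, the signal matrix has top eigenvalue $\Sigma_{ii}+O(\gamma^2)$ and eigenvector $(1,1)+O(\gamma)$. The product $B\widetilde\Theta_m$ again contains a factor involving only the rows of $V$ at levels $m,m+1$. Variation of constants, with growth rate $1<2(1-\gamma)$, gives
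$$\Theta_m(t)=\iota e^{(t-t_m)\Sigma}N_m+e^{(1-\gamma)(t-t_m)}O^*\big(e^{(1-\gamma)(t-r_m)}+\gamma\big).$$

**Steps 1 and 2.** We still have $\dot V=(I-VV^\top)V+O(\gamma)$. The comparison matrix for $H$ is now
$$\begin{pmatrix}-SS^\top&I\\I&-SS^\top\end{pmatrix}.$$
It is at most $I$ and maps $\iota v$ to $\iota(I-SS^\top)v$. Thus (4)–(7) hold unchanged. In (8), the expressions for $\Theta_{>\ell}$ and $\Theta_{\ell+1}$ acquire a factor $e^\tau$.

**Step 3.** Include $Z$ among the active variables, and put
$$h^2=\|U_{\le\ell}^\top V_{\le\ell}-I\|_F^2+\|Z^\top V_{\le\ell}\|_F^2.$$
The active variables follow the gradient flow of $h^2/2$ with forcing $O(\|\Theta_{>\ell}\|^2)$. Under (9), the gradient in $(U_{\le\ell},Z)$ has norm at least $h/2$, and the full gradient is $O(h)$. Initially $h=O^*(\rho+\sqrt\gamma)=O^*(\rho)$. Also, $H\preceq I$ directly gives $\Theta_{>\ell}=O^*(\varepsilon^{-2}e^{t-t_{\ell+1}})$.

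Hence (9) and (10) follow as before, where $H_*$ is $H$ evaluated on the active groups at the midpoint.

Without its $\Delta$ term, $H_*$ has eigenvalue $1$ on $\iota\ker\Pi_*$, and its other eigenvalues are at most $3/4$. The compression of the $\Delta$ term to this eigenspace is $-\gamma(I-\Pi_*)(I-D)(I-\Pi_*)$. For $v,\mu$ as in (11), solving for the first-order correction on the orthogonal complement gives a vector $\iota v+O(\gamma)$ with residual $O(\gamma^2)$ for the eigenvalue $1-\gamma+\gamma\mu$.

Since $H_*\preceq I$, equation (11) holds with its right side multiplied by $e^{-\gamma s}$. At $s=\Lambda-2w$, this cancels the extra factor in (8), up to $1+O^*(\gamma)$. Thus (12) is unchanged.

Step 4 uses only (5) and (12). Finally, the loss is $\frac12\|I-VV^\top\|_F^2+O^*(\gamma)$, so Appendix D.1 applies. The norm promise holds because $\|U\|,\|V\|\le1.1$ throughout. ∎

### D.3 Proof of Corollary 5.6

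The appended row does not affect the loss and never moves. The requested output is therefore $V_{dd}(\infty)$.

After time $t_K+w$, apply the estimate for $h$ in Step 3, with $\Pi_t=I$ and no forcing. The loss decays exponentially to zero, and the remaining motion is $O^*(\rho)$. Thus $V(\infty)=Q_1+O^*(\rho)$, where $Q_1$ is the polar factor of (4).

Polar factors are stable under multiplicative perturbations (R.-C. Li, 1997). We include the short argument. Consider a path of invertible matrices with $\dot S=FS$, and write $S=GQ$ with $G\succ0$ and $Q$ orthogonal. The skew matrix $\Upsilon=\dot QQ^\top$ satisfies
$$G\Upsilon+\Upsilon G=FG-GF^\top.$$
In an eigenbasis of $G$, this gives $|\Upsilon_{ij}|\le|F_{ij}|+|F_{ji}|$. Hence $\|\dot Q\|_F\le2\|F\|_F$.

Interpolating the first factor of (4) linearly to $I$ shows that $Q_1$ is within $O^*(\varepsilon^{1/2})$ of the polar factor of $\operatorname{diag}(Q_0,M(z_K))$. The last diagonal entry of that factor is $2/\sqrt{4+\|z_K\|^2}$. This is at least $2/\sqrt5$ if the circuit outputs $0$, and at most $4/n^2$ if it outputs $1$. ∎
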